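# Optimal Location Release with Differential Privacy: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A moving user can protect her location by hiding it among the places an adversary considers probable. Xiao and Xiong formalized this as differential privacy on a δ-location set and designed the planar isotropic mechanism (PIM). Their main theorem says that PIM is private and optimal, with error $O(\sqrt{\mathrm{Area}(K)}/\epsilon)$ matching a lower bound for all mechanisms. Here $K$ is the sensitivity hull.

The privacy claim is correct, but both error bounds are false as stated, so the theorem cannot be proved in its printed form. This paper gives counterexamples and short proofs of corrected statements. First, the error of PIM has order $D/\epsilon$, where $D$ is the diameter of the location set. For each fixed $\epsilon$, its optimality then follows from the triangle inequality. Second, the area formula holds for every $\epsilon$ in isotropic coordinates, among mechanisms with the same metric privacy guarantee as PIM. Third, a different mechanism is within a factor 4 of optimal under the original definition, for every location set and every $\epsilon$.

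**Keywords:** Location privacy; Differential privacy; Sensitivity hull; Planar isotropic mechanism; Randomized response

## 1. Introduction

A location-based service needs to know roughly where its user is, and a stream of such reports can reveal much of her life. Successive positions are correlated, so earlier reports already confine her to a small set of likely places. Xiao and Xiong [1] call this the δ-location set $\Delta\mathbf X$ and require its members to be indistinguishable. Their mechanism PIM adds noise shaped by $K=\mathrm{Conv}(\Delta\mathbf X-\Delta\mathbf X)$.

Their main result consists of three claims [1, Theorems 5.3, 5.5 and 4.3].

- **(P)** PIM is $\epsilon$-differentially private on $\Delta\mathbf X$.
- **(U)** PIM has error $O(\sqrt{\mathrm{Area}(K)}/\epsilon)$.
- **(L)** Every mechanism with this privacy guarantee has error $\Omega(\sqrt{\mathrm{Area}(K)}/\epsilon)$.

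They conclude that PIM is optimal. The argument uses a reduction to linear queries, the volume bound of Hardt and Talwar [2], a sampling theorem for isotropic position, and the isotropic constant.

**Gaps in the Existing Analysis.** Two examples, verified in Section 6, show that the statement needs repair.

I. On a road of length $N$ and width 1, the hull has area $4N$, while the error of PIM exceeds $2N/\epsilon$. This contradicts (U).

II. A mechanism that always reports the same point of $\Delta\mathbf X$ is private for every $\epsilon$, and its error stays bounded as $\epsilon\to0$. This contradicts (L).

**Contributions.** The simplification comes from working with the diameter $D$ of $\Delta\mathbf X$ in place of the area.

First, we prove (P) and a corrected optimality theorem for PIM (Theorem 5.4). PIM is within a constant factor of:

I. all private mechanisms, when $\epsilon$ stays in a compact subset of $(0,\infty)$;

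II. all unbiased private mechanisms, when $\epsilon\le1$;

III. all mechanisms that share its metric guarantee on the plane, for every $\epsilon$.

The restriction in I is necessary. The upper bound uses only that $K$ lies in a disc of radius $D$, and the lower bounds compare expectations at pairs of inputs. The proof needs no isotropic position, no packing or volume estimate as in [2], and no divergence or Hammersley–Chapman–Robbins bound as in [3].

Second, we recover the area formula in isotropic coordinates from a $2\times2$ determinant (Corollary 5.1).

Third, we reach the goal of [1] without restrictions by changing the mechanism. Randomized response on greedily chosen points is within a factor 4 of every private mechanism, for all $\Delta\mathbf X$ and $\epsilon$ (Theorem 5.5). This is the only result that uses a packing, and the analysis of PIM does not depend on it.

## 2. Preliminaries

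Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $w^\pm=\max(\pm w,0)$.

| Symbol | Meaning |
|---|---|
| $\Delta\mathbf X$ | δ-location set, with $n\ge2$ points of $\mathbb R^2$ |
| $D$ | diameter of $\Delta\mathbf X$ |
| $\mathbf a,\mathbf b$ | fixed points of $\Delta\mathbf X$ at distance $D$ |
| $\mathbf z$ | released location |
| $\Pr_{\mathbf x},\ \mathbb E_{\mathbf x}$ | probability and expectation on input $\mathbf x$ |

### 2.1 Mobility Model

In [1], a public Markov chain and the earlier releases determine a prior on the current location. The δ-location set is a smallest set of cells with prior mass at least $1-\delta$. We fix a timestamp and the earlier releases, so $\Delta\mathbf X$ is a fixed, public, finite set. Any set of $n$ cells can occur: take the uniform prior on it and $\delta<1/n$.

### 2.2 Utility Metrics

A mechanism $\mathcal A$ assigns a probability distribution on $\mathbb R^2$ to each input. We use the root mean square error of [1], taken at the worst input as in [2]:
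$$
\mathrm{Error}(\mathcal A)=\max_{\mathbf x\in\Delta\mathbf X}\sqrt{\mathbb E_{\mathbf x}\|\mathbf z-\mathbf x\|^2}.
$$
If $\mathcal A$ accepts every point of the plane, $\mathrm{Error}^*(\mathcal A)$ denotes the corresponding supremum over $\mathbf x\in\mathbb R^2$. We call $\mathcal A$ *unbiased* if $\mathbb E_{\mathbf x}\mathbf z=\mathbf x$ for all $\mathbf x\in\Delta\mathbf X$.

## 3. Privacy Definition

### 3.1 Differential Privacy on δ-Location Set

**Definition 3.1** ([1]). For $\epsilon>0$, a mechanism is *$\epsilon$-private on $\Delta\mathbf X$* if
$$\Pr\nolimits_{\mathbf x'}(\mathbf z\in S)\le e^\epsilon\Pr\nolimits_{\mathbf x}(\mathbf z\in S)$$
for all $\mathbf x,\mathbf x'\in\Delta\mathbf X$ and all Borel sets $S$.

Integrating over level sets gives, for every Borel function $f\ge0$,
$$
e^{-\epsilon}\,\mathbb E_{\mathbf x}f(\mathbf z)\le\mathbb E_{\mathbf x'}f(\mathbf z)\le e^{\epsilon}\,\mathbb E_{\mathbf x}f(\mathbf z).\tag{1}
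$$
The lower bounds use privacy only through (1).

### 3.2 Comparison with Metric Privacy

For a convex body $K=-K$, let $\|\cdot\|_K$ be the norm with unit ball $K$.

**Definition 3.2** (metric privacy [4]). A mechanism on $\mathbb R^2$ is *$(\epsilon,K)$-metrically private* if (1) holds for all $\mathbf x,\mathbf x'\in\mathbb R^2$ with $\epsilon\|\mathbf x-\mathbf x'\|_K$ in place of $\epsilon$.

This implies Definition 3.1 whenever $K$ contains all differences of points of $\Delta\mathbf X$.

## 4. Sensitivity Hull

### 4.1 Radius of the Sensitivity Hull

**Definition 4.1** ([1]). The *sensitivity hull* is $K=\mathrm{Conv}\{\mathbf x-\mathbf x':\mathbf x,\mathbf x'\in\Delta\mathbf X\}$.

Clearly $K=-K$. Each difference has length at most $D$, and discs are convex. Hence
$$
\|\mathbf y\|\le D\ \text{ for all }\mathbf y\in K,\qquad\text{and so}\qquad \mathrm{Area}(K)\le\pi D^2.\tag{2}
$$
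In statements about PIM or $\|\cdot\|_K$, we assume that $\Delta\mathbf X$ is not contained in a line. Otherwise $K$ has no isotropic position and PIM is undefined.

### 4.2 Error Bound of Differential Privacy

We first bound how far the mean output can move between two indistinguishable inputs. The splitting into positive and negative parts is a known device; see [5, Appendix A].

**Lemma 4.1.** *Suppose $\mathbf x,\mathbf x'$ satisfy (1) with $\eta$ in place of $\epsilon$, and $\mathbb E_{\mathbf x}\|\mathbf z-\mathbf x\|^2\le R^2$ with $0\le R<\infty$. Then for every unit vector $\mathbf u$,*
$$\langle\mathbf u,\ \mathbb E_{\mathbf x'}\mathbf z-\mathbb E_{\mathbf x}\mathbf z\rangle\le R\sinh\eta .$$

*Proof.* Let $w=\langle\mathbf u,\mathbf z-\mathbb E_{\mathbf x}\mathbf z\rangle$. On input $\mathbf x$, it has mean zero and variance at most $R^2$. Thus $\mathbb E_{\mathbf x}w^+=\mathbb E_{\mathbf x}w^-=\frac12\mathbb E_{\mathbf x}|w|\le R/2$. By (1),
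$$
\mathbb E_{\mathbf x'}w\le e^{\eta}\,\mathbb E_{\mathbf x}w^+-e^{-\eta}\,\mathbb E_{\mathbf x}w^-\le R\sinh\eta.\qquad\square
$$

**Theorem 4.1 (Lower Bound).** *Let $\mathcal A$ be $\epsilon$-private on $\Delta\mathbf X$.*

*I. In all cases, $\mathrm{Error}(\mathcal A)\ge D/(1+e^{\epsilon/2})$.*

*II. If $\mathcal A$ is unbiased, then $\mathrm{Error}(\mathcal A)\ge D/\sinh\epsilon$.*

*III. If $\mathcal A$ is $(\epsilon,K)$-metrically private, then $\mathrm{Error}^*(\mathcal A)\ge D/\epsilon$.*

*Proof.* Let $R$ be the error in question, which we may assume finite. Put $\mathbf u=(\mathbf b-\mathbf a)/D$.

I. Every $\mathbf z$ satisfies $D\le\|\mathbf z-\mathbf a\|+\|\mathbf z-\mathbf b\|$. The triangle inequality in $L^2(\Pr_{\mathbf a})$ and then (1) give
$$
D\le\sqrt{\mathbb E_{\mathbf a}\|\mathbf z-\mathbf a\|^2}+\sqrt{\mathbb E_{\mathbf a}\|\mathbf z-\mathbf b\|^2}\le R+e^{\epsilon/2}R .
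$$

II. Lemma 4.1 for the inputs $\mathbf a,\mathbf b$ reads $D\le R\sinh\epsilon$.

III. Fix $h>0$. Let $\mathbf x_j=jh(\mathbf b-\mathbf a)$ and $m_j=\langle\mathbf u,\mathbb E_{\mathbf x_j}\mathbf z\rangle$, so that $|m_j-jhD|\le R$. Since $\|\mathbf x_{j+1}-\mathbf x_j\|_K\le h$, Lemma 4.1 gives $m_{j+1}-m_j\le R\sinh(\epsilon h)$. Summing over $0\le j<J$,
$$
JhD-2R\le m_J-m_0\le JR\sinh(\epsilon h).
$$
Divide by $Jh$, let $J\to\infty$, and then let $h\to0$. This gives $D\le\epsilon R$. $\square$

## 5. Location Release Algorithm

### 5.1 Framework

The framework of [1] replaces the true location $\mathbf x$ by a nearest point $s(\mathbf x)\in\Delta\mathbf X$, called its surrogate, and then runs a release mechanism.

**Theorem 5.1** ([1]). *If the release mechanism is $\epsilon$-private on $\Delta\mathbf X$, then at that timestamp the framework is $\epsilon$-private on the set of all locations.*

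*Proof.* Given $\mathbf x$ and $\mathbf x'$, apply Definition 3.1 to $s(\mathbf x)$ and $s(\mathbf x')$. $\square$

The substitution adds at most $\|\mathbf x-s(\mathbf x)\|$ to the error at $\mathbf x$. From now on we study the release mechanism alone.

### 5.2 Planar Isotropic Mechanism

**Algorithm.** On input $\mathbf x$, PIM [1] proceeds as follows.

1. From random samples of $K$, compute an invertible matrix $\mathbf T$ that makes $\mathbf TK$ approximately isotropic.
2. Draw $\mathbf z'$ uniformly from $\mathbf TK$.
3. Independently draw $r>0$ with density $\frac12\epsilon^3r^2e^{-\epsilon r}$.
4. Release $\mathbf z=\mathbf x+r\mathbf T^{-1}\mathbf z'$.

Whatever the value of $\mathbf T$, the point $\mathbf T^{-1}\mathbf z'$ is uniform on $K$. The transformation therefore cancels, and PIM releases
$$
\mathbf z=\mathbf x+r\mathbf y,\qquad\mathbf y\text{ uniform on }K\text{ and independent of }r.\tag{3}
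$$
This is exactly the $K$-norm mechanism of [2]. It is defined for all $\mathbf x\in\mathbb R^2$, is unbiased, and has the same error at every input.

**Privacy and Performance Analysis.** The next computation is from [2, Remark 4.2]. We include it to keep the proof self-contained.

**Theorem 5.2.** *PIM is $(\epsilon,K)$-metrically private. In particular, (P) holds.*

*Proof.* Given $r$, the output is uniform on $\mathbf x+rK$. Its unconditional density at $\mathbf z$ is therefore
$$
\int_{\|\mathbf z-\mathbf x\|_K}^\infty\frac{\epsilon^3r^2e^{-\epsilon r}}{2r^2\,\mathrm{Area}(K)}\,dr=\frac{\epsilon^2}{2\,\mathrm{Area}(K)}\,e^{-\epsilon\|\mathbf z-\mathbf x\|_K}.
$$
By the triangle inequality, replacing $\mathbf x$ by $\mathbf x'$ changes this by a factor of at most $e^{\epsilon\|\mathbf x-\mathbf x'\|_K}$. $\square$

**Theorem 5.3.** *For every $\epsilon>0$, $\ D/\epsilon\le\mathrm{Error}(\mathrm{PIM})\le\sqrt{12}\,D/\epsilon$.*

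*Proof.* By (2) and (3), $\|\mathbf z-\mathbf x\|\le rD$, and $\mathbb Er^2=12/\epsilon^2$. This gives the upper bound. The lower bound is Theorem 4.1(III), because $\mathrm{Error}(\mathrm{PIM})=\mathrm{Error}^*(\mathrm{PIM})$. $\square$

**Theorem 5.4 (Optimality of PIM).** *Let $\mathcal A$ be $\epsilon$-private on $\Delta\mathbf X$.*

*I. In all cases, $\mathrm{Error}(\mathrm{PIM})\le\sqrt{12}\,\frac{1+e^{\epsilon/2}}{\epsilon}\,\mathrm{Error}(\mathcal A)$.*

*II. If $\mathcal A$ is unbiased, then $\mathrm{Error}(\mathrm{PIM})\le\sqrt{12}\,\frac{\sinh\epsilon}{\epsilon}\,\mathrm{Error}(\mathcal A)$.*

*III. If $\mathcal A$ is $(\epsilon,K)$-metrically private, then $\mathrm{Error}^*(\mathrm{PIM})\le\sqrt{12}\,\mathrm{Error}^*(\mathcal A)$.*

*Proof.* In the upper bound of Theorem 5.3, bound $D$ by Theorem 4.1. $\square$

None of the factors depends on $\Delta\mathbf X$. The first is below 9.2 at $\epsilon=1$, the default value in the experiments of [1]. The second is below 4.1 for all $\epsilon\le1$.

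**The Area Formula.** Let $\boldsymbol\Sigma=\mathbb E\,\mathbf y\mathbf y^T$ and $\mathbf T_0=(\det\boldsymbol\Sigma)^{1/4}\,\boldsymbol\Sigma^{-1/2}$. The map $\mathbf T_0$ has determinant 1 and puts $K$ in isotropic position. If $K$ is already isotropic, meaning that $\boldsymbol\Sigma$ is scalar, then $\mathbf T_0$ is the identity.

**Corollary 5.1.** *Measure errors by $\|\mathbf T_0(\mathbf z-\mathbf x)\|$. Then PIM has error at most $3\sqrt{\mathrm{Area}(K)}/\epsilon$, and Theorem 4.1 holds with $\sqrt{\mathrm{Area}(K)/\pi}$ in place of $D$. In particular, for every $\epsilon$, the least $\mathrm{Error}^*$ of an $(\epsilon,K)$-metrically private mechanism is $\Theta(\sqrt{\mathrm{Area}(K)}/\epsilon)$, and PIM attains this order.*

*Proof.* Let $\mathbf y'$ be an independent copy of $\mathbf y$. The parallelogram with vertices $\pm\mathbf y,\pm\mathbf y'$ lies in $K$ and has area $2|y_1y_2'-y_2y_1'|$. Expanding the square,
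$$
2\det\boldsymbol\Sigma=\mathbb E\,(y_1y_2'-y_2y_1')^2\le\mathrm{Area}(K)^2/4 .
$$
Hence
$$
\mathbb E\|r\,\mathbf T_0\mathbf y\|^2=\frac{12}{\epsilon^2}\cdot2\sqrt{\det\boldsymbol\Sigma}\le\frac{6\sqrt2\,\mathrm{Area}(K)}{\epsilon^2}<\frac{9\,\mathrm{Area}(K)}{\epsilon^2}.
$$
For the lower bounds, transform inputs and outputs by $\mathbf T_0$. The hull becomes $\mathbf T_0K$, which has the same area. Privacy, unbiasedness and metric privacy with respect to the hull are all preserved. Now apply Theorem 4.1 and (2) to $\mathbf T_0\Delta\mathbf X$. $\square$

### 5.3 Greedy Response Mechanism

**Rationale.** To compete with all private mechanisms at every $\epsilon$, we round the input to one of $k$ representatives and apply randomized response [6, 7]. A larger $k$ reduces the rounding error but makes a wrong report more likely.

**Algorithm.** We choose representatives by the farthest-first traversal of Gonzalez [8]. Start from any $\mathbf c_1\in\Delta\mathbf X$, chosen independently of the input. Given $\mathbf c_1,\dots,\mathbf c_k$, put
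$$\rho_k=\max_{\mathbf x\in\Delta\mathbf X}\ \min_{j\le k}\|\mathbf x-\mathbf c_j\|.$$
If $k<n$, let $\mathbf c_{k+1}$ be a point attaining this maximum. Then $\rho_n=0$, and $\|\mathbf c_i-\mathbf c_j\|\ge\rho_{j-1}$ for $i<j$. Define
$$
L=\min_{1\le k\le n}\sqrt{\rho_k^2+(k-1)e^{-\epsilon}D^2}.\tag{4}
$$
The *greedy response mechanism* (GRM) has three steps, with ties broken by a fixed order.

1. Choose $k$ attaining the minimum in (4).
2. Find the point nearest to the input among $\mathbf c_1,\dots,\mathbf c_k$.
3. Release that point with probability $e^\epsilon/(e^\epsilon+k-1)$, and each of the other $k-1$ points with probability $1/(e^\epsilon+k-1)$.

This takes $O(n^2)$ operations if we maintain each point's distance to the representatives chosen so far.

**Theorem 5.5 (Optimality for all parameters).** *For every $\Delta\mathbf X$ and $\epsilon>0$, GRM is $\epsilon$-private on $\Delta\mathbf X$ and has error at most $L$. Every $\epsilon$-private mechanism on $\Delta\mathbf X$ has error at least $L/4$.*

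*Proof.* The possible outputs of GRM do not depend on the input, and the two probabilities in step 3 have ratio $e^\epsilon$. This proves privacy. The nearest representative is within $\rho_k$ of the input. The others are within $D$ and have total probability at most $(k-1)e^{-\epsilon}$. So the error is at most $L$.

Now let an $\epsilon$-private mechanism have error $R<\infty$. By Theorem 4.1(I), $R>0$. Let $k$ be the least index with $\rho_k^2\le8R^2$. Then $\mathbf c_1,\dots,\mathbf c_k$ are pairwise more than $2\sqrt2R$ apart, so the closed discs $B_j$ of radius $\sqrt2R$ around them are disjoint. Markov's inequality gives $\Pr_{\mathbf c_j}(\mathbf z\in B_j)\ge\frac12$.

Every $\mathbf z$ satisfies $\|\mathbf z-\mathbf a\|^2+\|\mathbf z-\mathbf b\|^2\ge D^2/2$. Applying (1) on each disc separately,
$$
\begin{aligned}
2R^2&\ge\mathbb E_{\mathbf a}\|\mathbf z-\mathbf a\|^2+\mathbb E_{\mathbf b}\|\mathbf z-\mathbf b\|^2\\
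&\ge e^{-\epsilon}\sum_{j=1}^k\mathbb E_{\mathbf c_j}\Big[\big(\|\mathbf z-\mathbf a\|^2+\|\mathbf z-\mathbf b\|^2\big)\mathbf 1_{B_j}(\mathbf z)\Big]\ \ge\ \frac{ke^{-\epsilon}D^2}{4}.
\end{aligned}
$$
Therefore $L^2\le\rho_k^2+ke^{-\epsilon}D^2\le8R^2+8R^2=16R^2$. $\square$

## 6. Analytical Evaluation

We now verify that (U) and (L) fail. The errors computed below are valid at every input, so the refutations also hold if the error is averaged over a prior.

### 6.1 Impact of Shape

Let $\Delta\mathbf X=\{0,1,\dots,N\}\times\{0,1\}$. Then $K=[-N,N]\times[-1,1]$ has area $4N$, and (3) gives
$$
\mathrm{Error}(\mathrm{PIM})=\sqrt{\frac{12}{\epsilon^2}\cdot\frac{N^2+1}{3}}\ >\ \frac{2N}{\epsilon}=\sqrt N\cdot\frac{\sqrt{\mathrm{Area}(K)}}{\epsilon}.
$$
Letting $N\to\infty$ refutes (U) at every $\epsilon$. No other private mechanism satisfies (U) either, since Theorem 4.1(I) forces worst-case error of order $N$ at fixed $\epsilon$. By Theorem 5.3, (U) holds on a family of location sets exactly when $\mathrm{Area}(K)=\Omega(D^2)$ on that family.

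The proof in [1] returns from isotropic coordinates by scaling the squared error with $\det\mathbf T^{-1}$. Areas scale this way, but squared lengths in general do not. Corollary 5.1 is the part of that calculation that survives.

### 6.2 Impact of $\epsilon$

Fix any non-collinear $\Delta\mathbf X$, so that $\mathrm{Area}(K)>0$. Taking $k=1$ and $k=n$ in (4) gives
$$
\mathrm{Error}(\mathrm{GRM})\le D\min\{1,\ \sqrt{n-1}\,e^{-\epsilon/2}\}.
$$
The right side is $o(1/\epsilon)$ both as $\epsilon\to0$ and as $\epsilon\to\infty$, so (L) fails in both limits. Since $\mathrm{Error}(\mathrm{PIM})\ge D/\epsilon$, PIM is also worse than GRM by an unbounded factor in both limits. Together with Theorem 5.4(I), this shows that PIM is within a constant factor of all private mechanisms exactly on ranges of $\epsilon$ bounded away from $0$ and $\infty$.

The proof in [1] imports a bound from [2] that requires accuracy on a copy of $K$ dilated by a factor of order $1/\epsilon$. For large $\epsilon$, it also requires privacy to strengthen as inputs move closer. Neither requirement is part of the location problem. Theorem 4.1(III) assumes both explicitly.

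## 7. Related Works

### 7.1 Location Privacy

The δ-location set, the surrogate, the sensitivity hull and PIM are due to Xiao and Xiong [1]. At one timestamp, their definition is local differential privacy on a finite set. Definition 3.2 is an instance of the metric privacy of Chatzikokolakis et al. [4], whose Euclidean case is geo-indistinguishability [9].

### 7.2 Differential Privacy

Hardt and Talwar [2] introduced mechanism (3) and computed its density and moments. They also apply their packing bound to projections of $K$ [2, Corollary 3.4]. Projecting onto a line gives order $D/\epsilon$ in their model, which is the closest predecessor of Theorem 4.1(III). Our proof replaces the packing by a telescoping sum. Awan and Slavković [10] already treat PIM as a $K$-norm mechanism and show that the sensitivity hull is the best choice within that family. Geng and Viswanath [11] showed that Laplace noise is far from optimal at large $\epsilon$.

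Nikolov and Tang [3] bound the error of unbiased private mechanisms one direction at a time, using the $\chi^2$-divergence and the Hammersley–Chapman–Robbins inequality. Theorem 4.1(II) is a bound of that known type. Its proof here uses only the splitting found in Feldman and Steinke [5]. The determinant identity in Corollary 5.1 is classical.

Boedihardjo, Strohmer and Vershynin [12] prove separate packing and two-point lower bounds for metric privacy, and match them in special cases with mechanisms on nets. Theorem 4.1(I) is a mean-square version of the two-point argument. Ghazi et al. [13] show that randomized response on bins is optimal for scalar inputs with a known prior. Theorem 5.5 builds on these ideas. Its additional step is to combine the two lower-bound arguments, so that the number of discs multiplies $e^{-\epsilon}D^2$. We do not know of an earlier statement of the characterization (4).

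## 8. Conclusion and Future Work

The main theorem of [1] is false as printed. With the diameter in place of the square root of the area, and with the competing mechanisms specified, the optimality of PIM follows in a few lines from inequality (1). The isotropic transformation can be removed from PIM without changing its output distribution. Constant-factor optimality against all mechanisms and for all parameters is achieved by GRM.

Our guarantees concern the worst input at a single timestamp. For $\epsilon\le1$ this criterion is coarse: by Theorem 4.1(I), even a constant report is within a factor 3 of optimal. It remains to compare PIM and GRM along whole trajectories, where each release affects later location sets.

## References

[1] Y. Xiao and L. Xiong. Protecting locations with differential privacy under temporal correlations. *CCS*, 2015. arXiv:1410.5919.

[2] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010. arXiv:0907.3754.

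[3] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[4] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe and C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

[5] V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017. arXiv:1706.05069.

[6] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* 60, 1965.

[7] P. Kairouz, S. Oh and P. Viswanath. Extremal mechanisms for local differential privacy. arXiv:1407.1338.

[8] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[9] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis and C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. *CCS*, 2013. arXiv:1212.1984.

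[10] J. Awan and A. Slavković. Structure and sensitivity in differential privacy: comparing K-norm mechanisms. arXiv:1801.09236.

[11] Q. Geng and P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186.

[12] M. Boedihardjo, T. Strohmer and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329.

[13] B. Ghazi et al. Regression with label differential privacy. *ICLR*, 2023.
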